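# MONOTONICITY IN PLACE OF GROWTH FOR SCALAR OPTIMAL CONTROL PROBLEMS ON TIME SCALES: TWO SHARP GAP RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask when monotone damping of arbitrary growth can be added to a scalar semilinear control system on a compact time scale, with bounded controls and coefficients, without losing global solutions and optimal controls. Suppose that, wherever gaps accumulate from the left, each gap is at most $\kappa$ times as long as the interval preceding it. Both properties survive if $\kappa$ is less than the golden ratio $\varphi$, and also for $\kappa=\varphi$ if the other terms of the equation are bounded. If the intervals have nonincreasing lengths, $\kappa<3$ suffices. Both constants are sharp: for every $\kappa>\varphi$, and for $\kappa=3$ with decreasing lengths, we construct a feasible tracking problem with smooth monotone damping and no optimal control. The damping in these examples can grow like $|y|^r$ for any $r>3$. For $r\le3$, a cost that is quadratically coercive in the state gives existence for feasible problems on every compact time scale.*

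**Keywords:** Time scales, Monotone damping, Blow-up, Existence of optimal controls, Golden ratio

## 1. Introduction.

Many processes run continuously during a season and are carried to the next season by a single discrete step. Hilger's calculus [1, 2] describes such a process by one equation on a closed set of times. With seasonally breeding populations among their motivations, Zhan, Wei, Li and Xu [3] proved the existence of optimal controls for the scalar system $y^\Delta+py^\sigma=f(t,y)+mu$ with a terminal constraint. They assume that $f$ is globally Lipschitz and of linear growth. Later existence theorems are due to Carlson [4] and to Bourdin and Trélat [5]. The theorem in [5] allows general nonlinear dynamics, but takes a uniform bound on the trajectories as a hypothesis.

On a real interval, a damping term such as $-y^5$ or $-\sinh y$ needs no growth condition. On a time scale, two effects compete. At each gap the equation makes an explicit Euler step, which may throw the state across the origin to a greater distance. Before that step, however, the continuous motion has carried the state away from the region of strongest damping. We ask how long the gaps may be before the first effect wins. We know of no earlier treatment of this question.

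Let $\mathbb T$ be a compact time scale with $a=\min\mathbb T<b=\max\mathbb T$. Consider

$$
\begin{cases}y^\Delta(t)+p(t)y^\sigma(t)+g(y(t))=f(t,y(t))+m(t)u(t),&\Delta\text{-a.e. }t\in[a,b)_{\mathbb T},\\ y(a)=y_0,\end{cases}\tag{1}
$$

where $g$ is nondecreasing. The set $\mathcal U_{ad}$ consists of the $\Delta$-measurable functions with values in a compact interval $\mathcal U$. A control $u\in\mathcal U_{ad}$ is *feasible* if its trajectory $y(\cdot|u)$ exists on all of $\mathbb T$ and $y(b|u)$ belongs to a given set $\mathcal S$.

**Problem (P).** Among the feasible controls, minimize

$$
J(u)=\int_{[a,b)_{\mathbb T}}l(t,y(t|u),u(t))\,\Delta t .
$$

For bounded $m$, we determine the best bound on the ratio of a gap to the preceding season that guarantees existence. It is $\varphi=(1+\sqrt5)/2$ for seasons of arbitrary lengths, and $3$ for seasons of nonincreasing lengths. Theorems 3.1, 4.1 and 4.3 give the precise statements, including the endpoint cases. Theorem 4.2 shows that the quadratic state coercivity assumed in [3] allows cubic growth on any compact time scale, and Theorem 4.3 shows that it allows no higher power.

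The underlying mechanisms have precedents. Overshooting makes Euler's method diverge for superlinear dissipative equations [6]. For gradient descent, Kornowski and Shamir [7] produce one large overshoot by a slide at constant speed followed by a long step, and our counterexamples repeat this device. Sharp rates for long steps are studied in [8, 9], for functions with Lipschitz gradient and without restriction on the dimension. Our lower bound $3$ comes from the doubling recurrence of the linear search problem [10], where random offsets like the one in Lemma 3.3 are also familiar.

## 2. Preliminaries.

We write $\sigma$ for the forward jump, $\mu(t)=\sigma(t)-t$, $y^\sigma=y\circ\sigma$ and $I_{\mathbb T}=I\cap\mathbb T$. The $\Delta$-integral of a function is the Lebesgue integral of its extension by the constant value at $t$ on each gap $(t,\sigma(t))$; see [11]. Applying the classical Gronwall inequality to these extensions gives the following.

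**Lemma 2.1.** ***(Gronwall inequality)*** *If $v\ge0$ is bounded and $\Delta$-measurable, $k\ge0$ is $\Delta$-integrable, and $v(t)\le\beta+\int_{[a,t)_{\mathbb T}}kv\,\Delta\theta$ for all $t$, then $v(t)\le\beta\exp\int_{[a,b)_{\mathbb T}}k\,\Delta\theta$.*

**Lemma 2.2.** [12, Theorems 1 and 2] *Let $F(t,y)$ be $\Delta$-measurable in $t$, and locally bounded and locally Lipschitz in $y$, uniformly in $t$. Then $y^\Delta=F(t,y)$, $y(a)=y_0$ has a unique maximal locally absolutely continuous solution. Either it is defined on $\mathbb T$, or it is defined on $[a,\tau)_{\mathbb T}$ for a left-dense point $\tau$ and is unbounded.*

**Lemma 2.3.** [13] *Let $l(t,y,u)$ be measurable for the product of the $\Delta$-measurable and Borel $\sigma$-algebras, lower semicontinuous in $(y,u)$, convex in $u$, and bounded below by some $h\in L^1_{\mathbb T}$. If $y_n\to y$ uniformly and $u_n\to u$ weakly in $L^2_{\mathbb T}$, then $\int l(t,y,u)\Delta t\le\liminf\int l(t,y_n,u_n)\Delta t$.*

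This is Ioffe's theorem applied to the extensions to $[a,b]$.

**Definition 2.1.** *The* season *of a right-scattered point $t$ is the connected component $[t-s(t),t]$ of $\mathbb T$ containing it. A* cluster point *is the limit of a strictly increasing sequence of right-scattered points.*

*We say that $\mathbb T$ has* gap ratio at most $\kappa$ *if, in some left neighborhood of each cluster point, every right-scattered point satisfies*

$$
\mu(t)\le\kappa\,s(t).
$$

*It has* shrinking seasons *if, in some left neighborhood of each cluster point, $s(t)$ is nonincreasing along the right-scattered points.*

These conditions impose nothing on time scales without cluster points, such as finite unions of intervals and points, or $\{0\}\cup\{2^{-k}:k\ge0\}$.

## 3. Global Solutions of the Control System.

We assume that

**[HF]** $p$ and $m$ are bounded and $\Delta$-measurable, and $1+\mu p\neq0$. The function $f$ is $\Delta$-measurable in $t$, and for some constant $L$,

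$$
|f(t,y)|\le L(1+|y|),\qquad |f(t,x)-f(t,y)|\le L|x-y|.
$$

**[HG]** $g:\mathbb R\to\mathbb R$ is nondecreasing and locally Lipschitz, and $g(0)=0$.

Only finitely many points satisfy $\mu|p|>1/2$, so $|1+\mu p|$ is bounded away from zero. System (1) is equivalent to

$$
y^\Delta=\frac{f(t,y)+mu-py-g(y)}{1+\mu p},\tag{2}
$$

and Lemma 2.2 applies. For a solution $y$, put

$$
e=y^\Delta+g(y),\qquad z=y-\mu g(y).
$$

Thus $z(t)$ is the point to which the damping alone would send $y(t)$. From $y^\sigma=z+\mu e$ we get $(1+\mu p)e=f+mu-pz$. Hence there are constants $A,B\ge0$ such that

$$
|e|\le A+B(|y|+|z|),\tag{3}
$$

and we may take $B=0$ if $p=0$ and $f$ is bounded.

The substitution $y\to-y$, $g(x)\to-g(-x)$ preserves all the hypotheses. We therefore use the next lemma together with its mirror image.

**Lemma 3.1.** *Let $y$ be a solution and $E\ge0$.*

*(i) Suppose that $|e|\le E$ $\Delta$-a.e. on $[c,t)_{\mathbb T}$. Let $N\ge0$ be such that $y(c)\ge-N$, and $z(\theta)\ge-N$ at every right-scattered $\theta\in[c,t)$ with $y(\theta)\ge0$. Then $y(t)\ge-N-E(t-c)$.*

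*(ii) Suppose that $[t-s,t]\subset\mathbb T$, that $|e|\le E$ a.e. and $y\le P$ on this interval, and that $x=y(t)\ge0$. Then*

$$
s\,g(x)\le P-x+Es.\tag{4}
$$

*If $g(x)>E$, then $y$ is strictly decreasing on $[t-s,t]$.*

**Proof:** (i) We may assume $y(t)<0$. Note that $y^\Delta\ge-E$ wherever $y\le0$. This gives the claim if $y<0$ throughout $[c,t]_{\mathbb T}$. Otherwise let $\theta$ be the last point of $[c,t]_{\mathbb T}$ with $y(\theta)\ge0$. Integration from $\theta$ gives $y(t)\ge z(\theta)-E(t-\theta)$. Here $z(\theta)\ge-N$, since $z(\theta)=y(\theta)$ when $\theta$ is right-dense.

(ii) If $g(x)\le E$, then (4) is immediate. If $g(x)>E$, then $y$ is strictly decreasing whenever it is near $x$, so it cannot reach $x$ from below. Hence $y\ge x$ and $y'\le E-g(x)<0$ on the interval, and integration gives (4). ∎

**Lemma 3.2.** ***(A priori bound up to the golden ratio)*** *Let $y$ be a solution on $[a,\tau)_{\mathbb T}$, where $\tau$ is a cluster point. Suppose that $\mu(t)\le\kappa s(t)$ at the right-scattered points in a left neighborhood of $\tau$, where $1\le\kappa\le\varphi$. If $\kappa<\varphi$ or $B=0$, then $y$ is bounded.*

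**Proof:** If $g$ has linear growth, apply Lemma 2.1. Otherwise we may assume, by symmetry, that $g(x)/x$ is unbounded on $[1,\infty)$. There are then arbitrarily large $X$ with

$$
g(x)\le\frac{x}{X}\,g(X)\qquad(1\le x\le X).\tag{5}
$$

Choose $c<\tau$ at the right end of a gap, so close to $\tau$ that the ratio bound holds on $[c,\tau)$ and $\delta=\tau-c$ satisfies $\delta\le1$ and $56B\delta\le\varphi^2-\kappa^2$. Put $E=A+8BX$ and $\eta=E\delta$, so that

$$
7\eta\le7A+(\varphi^2-\kappa^2)X.\tag{6}
$$

Since $\varphi^2-\kappa^2\le\varphi<7/4$, we can fix $X$ satisfying (5) and so large that

$$
\eta\le X/4,\qquad X\ge\max\{1,\ |y(c)|,\ g(1),\ |g(-7A-1)|\}.
$$

Suppose that there is a first point $t_*\in[c,\tau)_{\mathbb T}$ with $|y(t_*)|\ge\varphi^2X$. Below, $t$ denotes a right-scattered point of $[c,t_*)$ and $s=s(t)$. Its season lies in $[c,t_*)$.

At right-dense points before $t_*$ we have $z=y$, so (3) gives $|e|\le E$. By (4), $\mu(t)|g(y(t))|\le\varphi(\varphi^2X+\eta)\le5X$. As $y$ and $g(y)$ have the same sign, $|z(t)|\le5X$. Consequently $|e|\le E$ holds $\Delta$-a.e. on $[c,t_*)_{\mathbb T}$.

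*Lower bound.* Let $x=y(t)\ge0$. We claim that

$$
z(t)\ge-\kappa X-\kappa\eta.\tag{7}
$$

This is clear if $x\le1$ or $g(x)\le E$. In the remaining case we show that

$$
s\,g(x)\le X+x/\varphi+\eta.\tag{8}
$$

For $x\ge X$, this follows from (4), because $\varphi^2X-x\le X+x/\varphi$.

For $1<x<X$, the solution decreases during the season. Let $s_1$ and $s_2$ be the times it spends above and below $X$. Applying (4) to the two parts gives

$$
s_1g(X)\le\varphi X+Es_1,\qquad s_2g(x)\le X-x+Es_2.
$$

By (5), $s_1g(x)\le\varphi x+Es_1$. Adding, and using $\varphi-1=1/\varphi$, we obtain (8).

Since $z(t)\ge x-\kappa sg(x)$ and $\kappa\le\varphi$, (7) follows. Lemma 3.1(i) now gives

$$
y\ge-N\quad\text{on }[c,t_*]_{\mathbb T},\qquad N:=\kappa X+(\kappa+1)\eta<\varphi^2X.
$$

*Upper bound.* Let $y(t)=-x\le0$. The mirror image of (4) gives $z(t)\le-x+\kappa(N-x+\eta)$. Since $(\kappa+1)^2<7$, (6) yields

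$$
z(t)+\eta\le\kappa^2X+(\kappa+1)^2\eta-(\kappa+1)x\le\varphi^2X+7A-x.
$$

If $x\ge7A+1$, the right side is at most $\varphi^2X-1$. If $x<7A+1$, then $z(t)\le X$, and again $z(t)+\eta\le\varphi^2X-1$.

The mirror image of Lemma 3.1(i) gives $y(t_*)\le\varphi^2X-1$. Together with the lower bound, this contradicts the choice of $t_*$. ∎

For shrinking seasons we use a different argument. It rests on the following inequality, which involves only one side of the origin.

**Lemma 3.3.** ***(Product inequality)*** *For $1\le\kappa<3$ there is $\gamma\in(0,1/2)$ with the following property. Let $G:(0,\infty)\to[0,\infty)$ be nondecreasing, let $\ell_1\ge\dots\ge\ell_n>0$, and let $0<X_j<Y_j$ satisfy*

$$
G(X_j)>0,\qquad\int_{X_j}^{Y_j}\frac{d\xi}{G(\xi)}\ge\ell_j.
$$

*Put $D_j=\ell_jG(X_j)$ and $Z_j=\kappa D_j-X_j$ for $1\le j\le n$. If $3\le Z_0<Z_1<\dots<Z_n$, then*

$$
\prod_{j=1}^n\frac{Y_j+Z_j}{Y_j+Z_{j-1}}\le16\,D_n^{\gamma}.\tag{9}
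$$

**Proof:** Put $K=\kappa+1<4$. The weighted arithmetic-geometric mean inequality gives

$$
1+R/K\ge K^{\gamma-1}\gamma^{-\gamma}(1-\gamma)^{\gamma-1}R^{1-\gamma}\qquad(R>0).
$$

At $\gamma=1/2$ the constant is $2/\sqrt K>1$. We may therefore fix $\gamma<1/2$ such that

$$
1+R/K\ge R^{1-\gamma}\qquad(R>0).\tag{10}
$$

*Step 1: reduction.* Each factor in (9) decreases as $Y_j$ increases. If $X_{j+1}\le X_j$, replace $Y_{j+1}$ by $\min\{Y_j,Y_{j+1}\}$ and delete the index $j$. The hypotheses persist because $\ell_{j+1}\le\ell_j$, and the product does not decrease. We may thus assume that the $X_j$ increase strictly. Then $D_1>1$ and $\kappa(D_j-D_{j-1})>X_j-X_{j-1}>0$.

Set

$$
h_j=\min\{1,(X_{j+1}-X_j)/D_j\},\qquad\alpha_1=0,\qquad\alpha_{j+1}=\alpha_j+h_j\quad(j<n),
$$

and $\alpha_{n+1}=X_{n+1}=\infty$. Let $d=D_j$ on $[\alpha_j,\alpha_{j+1})$, and put $V_j=\int_{\alpha_j}^{\alpha_j+1}d(\theta)\,d\theta$.

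A point that starts at $X_j$ and moves to the right with speed $D_i$ on each $[X_i,X_{i+1})$ reaches $X_j+V_j$ in unit time. Its speed at $\xi$ is at most $\ell_jG(\xi)$. Hence $Y_j\ge X_j+V_j$.

It follows that the first factor in (9) is at most $K$. For $j\ge2$, the logarithm of the $j$th factor is at most $H_j(V_j,h_{j-1})$, where

$$
H_j(v,h)=\log\frac{v+\kappa D_j}{v+(\kappa+h)D_{j-1}}.
$$

*Step 2: a random grid.* Let $\omega$ be uniformly distributed on $[0,1)$. Let $b_j$ be the point of $\omega+\mathbb Z$ in $[\alpha_j,\alpha_j+1)$, and put

$$
U_j=d(b_j),\qquad I_j=b_j-b_{j-1}\in\{0,1\}.
$$

The offset $b_j-\alpha_j$ is uniform on $[0,1)$, and $I_j=1$ exactly when it is at least $1-h_{j-1}$. Thus $U_j$ and $I_j$ are nondecreasing functions of this offset, with means $V_j$ and $h:=h_{j-1}$.

Convexity of $H_j$ in its second variable gives

$$
H_j(U_j,I_j)\ge H_j(U_j,h)-(I_j-h)\frac{D_{j-1}}{U_j+(\kappa+h)D_{j-1}}.
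$$

The last fraction is nonincreasing in the offset. By Chebyshev's integral inequality, its product with $I_j-h$ has nonpositive mean. Moreover, $H_j(\cdot,h)$ is convex, because $\kappa D_j\ge(\kappa+h)D_{j-1}$. Jensen's inequality now gives

$$
H_j(V_j,h_{j-1})\le\mathbb E\,H_j(U_j,I_j).\tag{11}
$$

*Step 3: telescoping.* Put $Q_j=U_j+\kappa D_j$. If $I_j=0$, then $U_j=U_{j-1}$, and the denominator in $H_j(U_j,I_j)$ is $Q_{j-1}$. If $I_j=1$, then $b_{j-1}<\alpha_j$, so $U_{j-1}=D_{j-1}$, and the denominator is $Q_{j-1}\big(1+U_j/(KU_{j-1})\big)$. In both cases, by (10),

$$
H_j(U_j,I_j)\le\log\frac{Q_j}{Q_{j-1}}-(1-\gamma)\log\frac{U_j}{U_{j-1}}.
$$

We have $U_n=D_n$, $Q_n=KD_n$ and $Q_1\ge U_1\ge1$. The sum over $j\ge2$ is therefore at most $\log(KD_n^\gamma)$. Taking expectations and using (11) proves (9). ∎

**Lemma 3.4.** ***(A priori bound for shrinking seasons)*** *Let $y$ be a solution on $[a,\tau)_{\mathbb T}$, where $\tau$ is a cluster point. Suppose that, along the right-scattered points in a left neighborhood of $\tau$, $s(t)$ is nonincreasing and $\mu(t)\le\kappa_0s(t)$ with $\kappa_0<3$. Then $y$ is bounded.*

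**Proof:** The seasons near $\tau$ are disjoint and have positive nonincreasing lengths. They therefore form a sequence $[t_k-s_k,t_k]$, $k\ge1$, with $t_k\uparrow\tau$.

Choose $\kappa\in[1,3)$ and $\varepsilon\in(0,1/2)$ with $\kappa_0\le(1-\varepsilon)^2\kappa$. By (3), $|e|\le C\max\{1,|y|,|z|\}$ for some $C$. After discarding finitely many seasons, $c=t_1-s_1$ and $\delta=\tau-c$ satisfy $9C\delta<\varepsilon$. Put

$$
\ell_k=(1-\varepsilon)s_k,\quad X_k=|y(t_k)|,\quad D_k=\ell_k|g(y(t_k))|,\quad Z_k=\kappa D_k-X_k.
$$

Let $P_0=N_0=3+2|y(c)|$, and define

$$
(P_k,N_k)=\begin{cases}(P_{k-1},\max\{N_{k-1},Z_k\}),&y(t_k)\ge0,\\ (\max\{P_{k-1},Z_k\},N_{k-1}),&y(t_k)<0.\end{cases}
$$

Call $k$ a *record* if this pair changes at step $k$. Since $\mu(t_k)\le(1-\varepsilon)\kappa\ell_k$, we have

$$
z(t_k)\ge-(1-\varepsilon)N_k\ \text{ if }y(t_k)\ge0,\qquad z(t_k)\le(1-\varepsilon)P_k\ \text{ if }y(t_k)\le0.\tag{12}
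$$

We prove by induction that

$$
M_k:=\max\{P_k,N_k\}\le3\min\{P_k,N_k\},\tag{13}
$$

$$
-N_k<y<P_k\quad\text{on }[c,t_{k+1}]_{\mathbb T}.\tag{14}
$$

Inequality (13) is clear for $k=0$. Suppose that it holds for $k$, and that (14) first fails at a point $t$. Before $t$ we have $|y|,|z|\le M_k$ by (12), so $|e|\le3C\min\{P_k,N_k\}$. Lemma 3.1(i) and (12) give

$$
y(t)\ge-(1-\varepsilon)N_k-3C\delta N_k>-N_k.
$$

Similarly $y(t)<P_k$. This contradiction proves (14).

Next suppose that (13) and (14) hold for $k-1$, and that $k$ is a record, say with $y(t_k)\ge0$. Then

$$
3\delta g(X_k)\ge\kappa D_k>N_{k-1}\ge M_{k-1}/3.
$$

Hence $|e|\le CM_{k-1}<\varepsilon g(X_k)$ a.e. on the $k$th season. By Lemma 3.1(ii), $y$ decreases there and $y'\le-(1-\varepsilon)g(y)$. Therefore

$$
\int_{X_k}^{P_{k-1}}\frac{d\xi}{g(\xi)}\ge\ell_k.\tag{15}
$$

In particular $D_k\le P_{k-1}$, so $N_k=Z_k\le3P_k$. This proves (13) for $k$ and completes the induction.

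Put $W_k=P_k+N_k$. At a record with $y(t_k)>0$, this quantity is multiplied by $(P_{k-1}+Z_k)/(P_{k-1}+N_{k-1})$. Here $N_{k-1}$ is the value of $Z$ at the preceding record of the same sign, or $N_0$ if there is none. By (15), Lemma 3.3 applies to these records with $G=g$ and $Y_k=P_{k-1}$. It applies likewise to the records of the other sign, with $G(\xi)=-g(-\xi)$.

Since $D_j\le W_k$ at every record $j\le k$, we obtain

$$
W_k\le256\,W_0\,W_k^{2\gamma}.
$$

As $2\gamma<1$, the sequence $W_k$ is bounded. By (14), so is $y$. ∎

**Theorem 3.1.** ***(Global existence and uniqueness)*** *Assume [HF], [HG] and one of the following:*

*(a) $\mathbb T$ has gap ratio at most $\kappa$ for some $\kappa<\varphi$;*

*(b) $\mathbb T$ has gap ratio at most $\varphi$, $p=0$, and $f$ is bounded;*

*(c) $\mathbb T$ has shrinking seasons and gap ratio at most $\kappa$ for some $\kappa<3$.*

*Then, for every $y_0\in\mathbb R$ and $u\in\mathcal U_{ad}$, system (1) has a unique solution in $W^{1,2}_{\mathbb T}([a,b]_{\mathbb T},\mathbb R)$.*

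**Proof:** Suppose that the maximal solution is unbounded on $[a,\tau)_{\mathbb T}$, with $\tau$ left-dense. Lemmas 3.2 and 3.4 show that $\tau$ is not a cluster point. Hence $\mathbb T$ contains an interval $[c,\tau]$ with $c<\tau$. On it, $|y|'\le A+2B|y|$ a.e., which is a contradiction. By Lemma 2.2 the solution is global, and by (2) its $\Delta$-derivative is bounded. ∎

The constant $3$ is sharp on each individual time scale of the following kind.

**Theorem 3.2.** ***(Blow-up at ratio 3)*** *Let $\mathbb T$ consist of consecutive seasons $[t_k-s_k,t_k]$, $k\ge1$, and their limit $b$. Suppose that $s_k>0$ is nonincreasing and $\mu(t_k)\ge3s_k$. Then there is a smooth $g$ satisfying [HG] for which the solution of $y^\Delta=-g(y)$, $y(a)=-4$, is unbounded.*

**Proof:** Put $\kappa_k=\mu(t_k)/s_k$, $Y_{-1}=Y_0=0$ and $Y_1=4$. For $k\ge1$ define

$$
x_k=Y_{k-2}+1,\qquad D_k=Y_k-x_k,\qquad Y_{k+1}=\kappa_kD_k-x_k.
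$$

With $W_k=Y_k+Y_{k-1}$, we have $D_k=W_k-W_{k-1}-1$ and $W_{k+1}=(\kappa_k+1)D_k$. If $W_k\ge2W_{k-1}+4$, then

$$
W_{k+1}\ge4(W_k-W_{k-1}-1)\ge2W_k+4.
$$

So this inequality holds for all $k\ge1$. It follows that $D_k$ is positive and increasing, and that $Y_k\to\infty$.

The intervals $[x_k,Y_k]$ of a given parity are disjoint, and $D_k/s_k$ increases. We can therefore choose a smooth $g$ satisfying [HG] with $g((-1)^k\xi)=(-1)^kD_k/s_k$ for $\xi\in[x_k,Y_k]$. During the $k$th season the solution moves from $(-1)^kY_k$ to $(-1)^kx_k$. It then jumps to $(-1)^{k+1}Y_{k+1}$. ∎

## 4. Main Results.

For Problem (P) we assume that

**[HL]** $\mathcal S$ is closed and $l$ satisfies the hypotheses of Lemma 2.3.

We call the cost *coercive* if $l(t,y,u)\ge h(t)+\lambda y^2$ for some $h\in L^1_{\mathbb T}$ and $\lambda>0$.

**Lemma 4.1.** *Assume [HF], and let $g$ be globally Lipschitz. If $u_n\to u$ weakly in $L^2_{\mathbb T}$, with $u_n,u\in\mathcal U_{ad}$, then $y(\cdot|u_n)\to y(\cdot|u)$ uniformly.*

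**Proof:** The solutions are global by Lemmas 2.1 and 2.2. The functions

$$
t\mapsto\int_{[a,t)_{\mathbb T}}\frac{m(u_n-u)}{1+\mu p}\,\Delta\theta
$$

are uniformly Lipschitz and tend to zero pointwise, hence uniformly. Subtract the integral forms of (2) and apply Lemma 2.1. ∎

The counterexamples use the following functions. Let $x_n\uparrow\infty$ and $v_n\uparrow\infty$, $n\ge0$, be positive, and let $0<\varepsilon_n<x_n-x_{n-2}$ for $n\ge2$. A *staircase* is a smooth function $g$ satisfying [HG] and

$$
g((-1)^n\xi)=(-1)^nv_n\qquad\text{for }x_n\le\xi\le x_{n+2}-\varepsilon_{n+2}.
$$

Such a function exists because the intervals on which it is prescribed are disjoint. We consider the tracking problem

$$
\begin{gathered}
\int_{[a,b)_{\mathbb T}}\big(|y-y_d(t)|^2+|u|^2\big)\Delta t\to\inf,\\
y^\Delta+g(y)=u,\qquad|u|\le1,\qquad y(a)=y_0,\qquad y(b)=y_1.
\end{gathered}\tag{16}
$$

For $y_d\in L^2_{\mathbb T}$, its cost satisfies [HL] and is coercive.

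**Lemma 4.2.** ***(From blow-up to nonexistence)*** *Let $q\ge2$ and $r>3$, and let $g$ be a staircase with*

$$
x_n/q^n\to1,\qquad v_n=q^{rn},\qquad\varepsilon_n\le1/(2v_n^2).
$$

*Let $\mathbb T$ consist of a sequence of seasons increasing to $\tau$, followed by $[\tau,\tau+1]$. Let $\bar y$ be a square $\Delta$-integrable solution of $y^\Delta=-g(y)$, $y(a)=y_0$, on $[a,\tau)_{\mathbb T}$. Suppose that, for every large even $n$, there is a season with right endpoint $t_n$ during which $\bar y$ descends from at least $x_n+1$ to $x_n$, and that*

$$
v_{n-2}(\tau-t_n)\le x_n/2.\tag{17}
$$

*Then there are $y_d\in L^2_{\mathbb T}$ and $y_1\in\mathbb R$ for which (16) is feasible and has infimum zero, but has no solution.*

**Proof:** For large $|\xi|$, the function $|g(\xi)|$ is comparable to $|\xi|^r$. Hence $\int^\infty\xi^2/g(\xi)\,d\xi<\infty$. The equation $y'=-g(y)$ therefore has a positive solution $y_\infty$ on $(\tau,\infty)$ with $y_\infty(\tau+)=+\infty$, and $y_\infty\in L^2(\tau,\tau+1)$. Let $y_d$ equal $\bar y$ before $\tau$ and $y_\infty$ after $\tau$, and put $y_1=y_\infty(\tau+1)$.

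For large even $n$, use the control $-1$ on $[t_n-1/v_n,t_n)$ and the control $0$ elsewhere. Call the trajectory $y_n$. At time $t_n-1/v_n$ it equals $x_n+1$. It reaches $x_n$ earlier than $\bar y$ by the time $1/(v_n(v_n+1))\ge\varepsilon_n$. During this remaining time it descends with speed between $1$ and $v_n+1$. Thus

$$
x_n-1\le y_n(t_n)\le x_n-\varepsilon_n.
$$

On $[0,x_n-\varepsilon_n]$ we have $0\le g\le v_{n-2}$. By (17), $y_n$ remains in $[x_n/2-1,x_n]$ until time $\tau$. Also

$$
x_n^2(\tau-t_n)\le x_n^3/v_{n-2}\to0.
$$

It follows that $y_n\to\bar y$ in $L^2$ on $[a,\tau)_{\mathbb T}$, and that $y_n(\tau)\to\infty$.

After $\tau$ we have $y_n(t)=y_\infty(t+\theta_n)$ with $\theta_n\to0^+$. So $y_n\to y_\infty$ in $L^2(\tau,\tau+1)$, and uniformly on $[\tau+\frac12,\tau+1]$. On the latter interval, add to $y_n$ the function

$$
2\big(t-\tau-\tfrac12\big)\big(y_1-y_n(\tau+1)\big).
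$$

The control $y'+g(y)$ that produces the corrected trajectory tends to zero uniformly there. We have thus obtained, for large $n$, feasible controls whose costs tend to zero.

A control of zero cost must vanish $\Delta$-a.e. The zero control is not feasible, since $\bar y$ is unbounded. ∎

We now prove the existence theorems and their converse.

**Theorem 4.1.** ***(Existence without a growth condition)*** *Assume the hypotheses of Theorem 3.1 and [HL]. If a feasible control exists, then Problem (P) has an optimal solution.*

**Proof:** We may assume that the infimum is finite. The set $\mathcal U_{ad}$ is bounded, closed and convex in $L^2_{\mathbb T}$, so some minimizing sequence $u_n$ converges weakly to $u^*\in\mathcal U_{ad}$. By Theorem 3.1, $y^*=y(\cdot|u^*)$ is global.

Choose $R>\max|y^*|$, and replace $g$ by

$$
g_R(y)=g(\max\{-R,\min\{y,R\}\}).
$$

By Lemma 4.1, the trajectories of the modified system with controls $u_n$ converge uniformly to $y^*$. For large $n$ they stay in $[-R,R]$, and so coincide with $y(\cdot|u_n)$. Hence $y^*(b)\in\mathcal S$, and Lemma 2.3 gives $J(u^*)\le\lim J(u_n)$. ∎

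**Theorem 4.2.** ***(Cubic growth on any compact time scale)*** *Assume [HF] and [HL], with a coercive cost. Let $g$ be locally Lipschitz and satisfy $|g(y)|\le C(1+|y|^3)$. If a feasible control exists, then Problem (P) has an optimal solution.*

**Proof:** Again assume that the infimum is finite, and take a minimizing sequence $u_n\to u^*$ weakly. By coercivity, the trajectories $y_n$ are bounded in $L^2_{\mathbb T}$. Equation (2) gives

$$
|y_n^\Delta|\le C'(1+y_n^2)(1+|y_n|).
$$

Lemma 2.1 with $k=C'(1+y_n^2)$ yields a uniform bound $|y_n|\le R$. By Lemma 4.1 applied to $g_R$, the $y_n$ converge uniformly to a trajectory with control $u^*$ and values in $[-R,R]$. It solves the original system, and we conclude as before. ∎

**Theorem 4.3.** ***(Nonexistence beyond the thresholds)*** *Let $r>3$ and $\kappa>\varphi$. There are a compact time scale with $\mu(t)=\kappa s(t)$ at every right-scattered point, a smooth $g$ satisfying [HG] and $|g(y)|\le C(1+|y|^r)$, and data $y_0,y_1\in\mathbb R$, $y_d\in L^2_{\mathbb T}$, such that (16) is feasible and has no solution. For $\kappa=3$, the time scale can be chosen with shrinking seasons.*

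**Proof:** We construct $g$ first, and then build $\mathbb T$ and $\bar y$ together so that Lemma 4.2 applies.

Given a staircase, a *move of type $n$* starts at $(-1)^nY$ with $Y>x_n$. It consists of the season that $y'=-g(y)$ needs to reach $(-1)^nx_n$, followed by a gap $\kappa$ times as long. If the season has length $s$, the move ends at $(-1)^{n+1}Y'$, where

$$
Y'=\kappa sv_n-x_n\ge\kappa\min\{Y,\ x_{n+2}-\varepsilon_{n+2}\}-(\kappa+1)x_n.\tag{18}
$$

*The general case.* Take $x_n=q^n$, $v_n=q^{rn}$ and $\varepsilon_n=1/(2v_n^2)$, with $q$ large depending on $\kappa$. Whatever its starting point, a move of type $n$ satisfies

$$
s\le\sum_{j\ge0}\frac{x_{n+2j+2}}{v_{n+2j}}\le\frac{2q^{n+2}}{v_n},\qquad Y'\le2\kappa q^{n+2}.\tag{19}
$$

Stage $n\ge1$ starts on the side $(-1)^n$, at distance at least $\varphi^2x_n$ from the origin. Within this stage, measure distances in units of $x_n$.

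From $Y\ge\varphi^2$, make a move of type $n$. By (18), it ends at distance at least $\kappa\varphi-1>1$, so a move of type $n-1$ can follow. For large $q$, the pair ends at distance

$$
Y''\ge\min\{\kappa^2Y-\kappa(\kappa+1),\ \kappa(q-1)\}-\frac{\kappa+1}{q}.
$$

Since $Y\ge\varphi^2$,

$$
\kappa^2Y-\kappa(\kappa+1)-Y=(\kappa+1)\big((\kappa-1)Y-\kappa\big)\ge(\kappa+1)\varphi(\kappa-\varphi)=:2\beta>0.
$$

Thus, for large $q$,

$$
Y''\ge\min\{Y+\beta,\ \kappa(q-1)-\beta\}\ge\varphi^2.
$$

After $\lceil\kappa q/\beta\rceil$ such pairs, the distance is at least $\kappa(q-1)-\beta$. End the stage with one more move of type $n$. It lands on the side $(-1)^{n+1}$, at distance at least

$$
\kappa^2(q-1)-\kappa\beta-\kappa-1\ge\varphi^2q
$$

for large $q$. Hence stage $n+1$ can start. Begin stage 1 at $y_0=-\varphi^2q$.

By (19), stage $n$ lasts at most $C_1q^{n+2}/v_{n-1}$, where $C_1$ depends only on $\kappa$. During it, $|\bar y|\le2\kappa q^{n+2}$. The stages therefore end at a finite time $\tau$, and $\bar y$ is square integrable because $r>3$. If $t_n$ ends the first season of stage $n$, then

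$$
v_{n-2}(\tau-t_n)\le2C_1q^{2-r}x_n\le x_n/2
$$

for large $q$. Append $[\tau,\tau+1]$ and apply Lemma 4.2.

*Shrinking seasons with $\kappa=3$.* Take $q=2$, $v_n=2^{rn}$ and $\nu=2^{-3r}$. Put

$$
Y_n=2^{n+2}-\nu^{n+2},\qquad x_n=\frac{3Y_n-Y_{n+1}}4=2^n-\frac{(3-\nu)\nu^{n+2}}4,\qquad\varepsilon_n=x_n-Y_{n-2}.
$$

For $n\ge2$ we have $0<\varepsilon_n<\nu^n\le1/(2v_n^2)$. The $n$th step of the staircase is $[x_n,Y_n]$.

Start at $y_0=Y_0$ and make moves of types $0,1,2,\dots$. The move of type $n$ starts at distance $Y_n$ and ends at distance $3Y_n-4x_n=Y_{n+1}$. Its season has length

$$
s_n=\frac{Y_n-x_n}{v_n}\in\Big[\frac{2\cdot2^n}{v_n},\ \frac{3\cdot2^n}{v_n}\Big].
$$

These lengths decrease, and $\sum s_nY_n^2<\infty$. Finally, if $t_n$ ends this season, then $\tau-t_n\le4\sum_{j\ge n}s_j\le16\cdot2^n/v_n$. Therefore $v_{n-2}(\tau-t_n)\le2^n/4\le x_n/2$, and Lemma 4.2 applies again. ∎

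Theorems 4.1–4.3 combine as follows.

**Corollary 4.1.** *Fix $\kappa>0$ and $r\ge1$. Consider all feasible problems (P) satisfying [HF], [HG] and [HL], with $p=0$, bounded $f$, coercive cost and $g(y)=O(|y|^r)$ at infinity.*

*(i) They all have optimal solutions, on all compact time scales of gap ratio at most $\kappa$, if and only if $\kappa\le\varphi$ or $r\le3$.*

*(ii) They all have optimal solutions, on all such time scales with shrinking seasons, if and only if $\kappa<3$ or $r\le3$.*

**Example 4.1.** ***(Exponential damping)*** Let

$$
\mathbb T=\{1\}\cup\bigcup_{k\ge0}\big[1-2^{-k},\ 1-\tfrac56\,2^{-k}\big].
$$

The seasons shrink, and each gap is twice as long as its season. The system $y^\Delta+\sinh y=u$, $|u|\le1$, therefore has a global solution for every initial value and every control. Problem (P) has an optimal solution whenever it is feasible and [HL] holds. If the seasons are shortened so that each gap is three times its season, Theorem 3.2 gives blow-up for some smooth monotone damping.

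**Example 4.2.** ***(The coefficient $m$ cannot be merely square integrable)*** The existence theorem in [3] allows $m\in L^2_{\mathbb T}$. Theorem 3.1 does not extend to this case.

Take a staircase with $x_n=2^n$, $v_n=2^{2^n}$ and $\varepsilon_n=v_n^{-3}$. For $n\ge2$ put

$$
Y_n=x_n-\varepsilon_n,\qquad\mu_n=(x_n+Y_{n+1})/v_n,\qquad s_n=n\mu_n.
$$

Build $\mathbb T$ from seasons of length $s_n$, each followed by a gap of length $\mu_n$, together with their limit. The seasons shrink and $\mu_n/s_n\to0$.

In season $n$, let $(-1)^ny$ equal $Y_n$ until the last $\varepsilon_n$ units of time, and then rise at unit speed to $x_n$. Set $m=y^\Delta+g(y)$. Then $m=0$ at the right-scattered points, and

$$
\int m^2\,\Delta t\le\sum_{n\ge2}\big(s_nv_{n-2}^2+\varepsilon_n(v_n+1)^2\big)<\infty.
$$

Nevertheless, the trajectory $y$ of $y^\Delta+g(y)=mu$ with $u=1$ is unbounded.

**Example 4.3.** ***(No positive ratio suffices in the plane)*** Given $\kappa>0$, let $0<\varepsilon\le\min\{1,\kappa/16\}$, and put $g(y)=(\varepsilon+i)|y|^\varepsilon y$ on $\mathbb C$. The symmetric part of its Jacobian is at least $\frac\varepsilon2|y|^\varepsilon$ times the identity, so $g$ is monotone.

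Along $y'=-g(y)$, the modulus falls from $R$ to $R/2$ in the time

$$
s=(2^\varepsilon-1)\varepsilon^{-2}R^{-\varepsilon}\ge R^{-\varepsilon}/(2\varepsilon).
$$

A gap of length $\kappa s$ then produces a modulus of at least $\kappa s(R/2)^{1+\varepsilon}\ge2R$. On repeating this move, the seasons shrink at least geometrically and the solution blows up in finite time.

## 5. Conclusion.

For scalar systems with bounded controls and coefficients, monotonicity replaces a growth condition when the gaps are short enough relative to the preceding seasons. The sharp threshold is the golden ratio for seasons of arbitrary lengths and $3$ for shrinking seasons. Beyond these thresholds, a quadratically coercive cost guarantees optimal controls up to cubic growth, and for no higher power.

The results concern a bound on this ratio and do not classify all time scales. In particular, Cantor sets are covered only by Theorem 4.2. The endpoint $\kappa=\varphi$ for seasons of arbitrary lengths has been treated only for $p=0$ and bounded $f$.

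## REFERENCES

[1] S. Hilger, Analysis on measure chains – a unified approach to continuous and discrete calculus, *Results Math.*, vol.18, pp.18-56, 1990.

[2] M. Bohner and A. Peterson, *Dynamic Equations on Time Scales: An Introduction with Applications*, Birkhäuser, Boston, 2001.

[3] Z. Zhan, W. Wei, Y. Li and H. Xu, Existence for calculus of variations and optimal control problems on time scales, *International Journal of Innovative Computing, Information and Control*, vol.8, no.5(B), pp.3793-3808, 2012.

[4] D. A. Carlson, The existence of optimal controls for problems defined on time scales, *J. Optim. Theory Appl.*, vol.166, pp.351-376, 2015.

[5] L. Bourdin and E. Trélat, Optimal sampled-data control, and generalizations on time scales, *Math. Control Relat. Fields*, vol.6, pp.53-94, 2016.

[6] M. Hutzenthaler, A. Jentzen and P. E. Kloeden, Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients, *Proc. R. Soc. A*, vol.467, pp.1563-1576, 2011.

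[7] G. Kornowski and O. Shamir, Open problem: Anytime convergence rate of gradient descent, arXiv:2406.13888, 2024.

[8] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530, 2023.

[9] Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152, 2026.

[10] A. Beck and D. J. Newman, Yet more on the linear search problem, *Israel J. Math.*, vol.8, pp.419-429, 1970.

[11] A. Cabada and D. R. Vivero, Expression of the Lebesgue $\Delta$-integral on time scales as a usual Lebesgue integral; application to the calculus of $\Delta$-antiderivatives, *Math. Comput. Modelling*, vol.43, pp.194-207, 2006.

[12] L. Bourdin and E. Trélat, General Cauchy-Lipschitz theory for shifted and non shifted $\Delta$-Cauchy problems on time scales, arXiv:1212.5042, 2012.

[13] A. D. Ioffe, On lower semicontinuity of integral functionals. I, *SIAM J. Control Optim.*, vol.15, pp.521-538, 1977.
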